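# ON THE PROXIMAL GRADIENT METHOD WITH STEP SIZES APPROACHING 2/L

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual convergence results for the proximal gradient method keep the step sizes $\lambda_k$ a fixed distance below $2/L$, where $L$ is the smoothness constant. We study how far this restriction can be relaxed, for step sizes that are bounded away from zero and satisfy $L\lambda_k\leqslant 2-\delta_k$ with $\delta_k\in[0,1]$. For convex problems and any nonincreasing sequence $\{\delta_k\}$, we determine the worst-case objective gap at every iteration, up to a factor depending only on the lower bound for $L\lambda_k$. For $\delta_k=\min\{1,\beta/(k+1)\}$ its order after $N$ iterations is $N^{-\min\{1,2\beta\}}$, so the $\mathcal O(1/N)$ rate survives exactly when $\beta\geqslant 1/2$. A planar example shows that monotonicity cannot be dropped from the general bound. For arbitrary $\{\delta_k\}$ we give necessary and sufficient conditions for the steps to vanish, and to be square summable, on all possibly nonconvex problems, and for a uniform linear rate on strongly convex problems.

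2020 *Mathematics Subject Classification.* Primary: 90C25, 90C30. Secondary: 65K05.

*Key words and phrases.* proximal gradient method, variable step size, worst-case analysis, lower bounds, composite optimization problem.

## 1. INTRODUCTION

Many regularized and constrained models take the form of a *composite optimization problem*

$$\min_{x\in\mathbb R^d}\ F(x)\equiv f(x)+g(x), \tag{1.1}$$

where $f$ has an $L$-Lipschitz gradient and $g$ is proper, closed and convex. The proximal gradient method for (1.1) generates the iterates

$$x_{k+1}=\operatorname{prox}_{\lambda_kg}\big(x_k-\lambda_k\nabla f(x_k)\big). \tag{1.2}$$

Nikolovski and Stojkovska [7] analyze (1.2) for arbitrary step sizes in an interval $[\lambda_{\min},\lambda_{\max}]\subset(0,2/L)$. Without assuming convexity of $f$, they prove that $\overline S=\sum_k\|x_{k+1}-x_k\|^2$ is finite, so that the steps tend to zero. They also obtain an $\mathcal O(1/N)$ objective gap for convex $f$ and a linear rate for strongly convex $f$. All four conclusions rest on a uniform margin between $\lambda_k$ and $2/L$. We ask how much of this margin each conclusion needs.

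The closest earlier work concerns $g\equiv0$. For convex $f$ and a constant step size in $(0,2/L)$, the exact worst-case objective gap was conjectured by Drori and Teboulle [4] and established by Kim [5]. Teboulle and Vaisbourd [12] found an increasing sequence with $2-L\lambda_k\sim1/k$ that has a tight $\mathcal O(1/N)$ bound, and [13] extends this bound to sequences that stay below the same recursion. Rotaru, Glineur and Patrinos [9] give exact bounds on the gradient norm in terms of the initial objective gap, for constant steps and for another special increasing sequence. For general steps up to $2/L$ and convex $f$, the theory of Krasnosel'skiĭ–Mann iterations bounds the squared gradient norm by a multiple of $1/\sum_{k<N}\lambda_k(2-L\lambda_k)$, see [2]. This is only $\mathcal O(1/\log N)$ when $2-L\lambda_k$ is of order $1/k$. In the composite case, tight bounds are given in [11] under strong convexity, and in [12] for steps up to $1/L$. Accelerated schedules such as [1] use steps beyond $2/L$ and are outside our scope. We know of no earlier matching bounds for general sequences tending to $2/L$, even for $g\equiv 0$.

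We fix $\alpha\in(0,1]$ and *margins* $\delta_k\in[0,1]$, and consider step sizes with

$$\alpha\leqslant L\lambda_k\leqslant2-\delta_k,\qquad k\geqslant0. \tag{1.3}$$

With the empty product equal to one, put

$$P_{n,N}=\prod_{k=n}^{N-1}(1-\delta_k)^2,\qquad E_N=\max_{0\leqslant n\leqslant N}\frac{P_{n,N}}{(n+1)^2}. \tag{1.4}$$

Our main result is that, for convex $f$ and nonincreasing margins, the worst-case value of $F(x_N)-F(x^*)$ equals

$$L\|x_0-x^*\|^2\Big(\frac1N+E_N\Big)$$

up to a factor depending only on $\alpha$. In particular, this gives the worst case of every nondecreasing step size sequence in $[1/L,2/L]$ up to an absolute constant.

Together with our other results, it shows that the four conclusions of [7] have four different thresholds. Each condition below is necessary and sufficient for the conclusion to hold on all problems of the stated class and for all step sizes satisfying (1.3). The two rates are meant uniformly over the class.

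| Conclusion | Setting | Condition |
|---|---|---|
| $x_{k+1}-x_k\to0$ | $f$ possibly nonconvex | $\sum_k\delta_k=\infty$ |
| $\mathcal O(1/N)$ objective gap | $f$ convex, $\{\delta_k\}$ nonincreasing | $\sup_N NE_N<\infty$ |
| linear rate | $f$ $\mu$-strongly convex, $\mu<L$ | $\liminf_N\frac1N\sum_{k<N}\delta_k>0$ |
| $\overline S<\infty$ | $f$ possibly nonconvex | $\inf_n\sum_{k=n}^{n+\ell-1}\delta_k>0$ for some $\ell$ |

Section 2 collects the one-step estimates. Section 3 proves the three criteria that hold for arbitrary margins. Section 4 treats the convex case. Section 5 discusses particular step size sequences and gives the planar counterexample, and Section 6 concludes.

## 2. PRELIMINARIES: ONE-STEP ESTIMATES

The following assumption is in force throughout.

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ is differentiable with $L$-Lipschitz gradient, $g:\mathbb R^d\to(-\infty,+\infty]$ is proper, closed and convex, and (1.1) has a solution $x^*$.

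**Definition 2.1.** *A run of (1.2) is **admissible** if (1.3) holds. It is **extreme** if $L\lambda_k=2-\delta_k$ for all $k$.*

Our upper bounds hold for all admissible runs. Our lower bounds use extreme runs with $g\equiv0$. Every sequence in $[1/L,2/L]$ is extreme for its own margins, so the criteria also apply to individual sequences in this interval.

Replacing $(f,g,\lambda_k)$ by $(f/L,g/L,L\lambda_k)$ does not change the iterates. **In all propositions, lemmas and proofs we therefore take $L=1$ and $F(x^*)=0$.** We write $\nabla f_k=\nabla f(x_k)$, $F_k=F(x_k)$ and

$$G_k=\frac{x_k-x_{k+1}}{\lambda_k},\qquad r_k=\|G_k\|^2,\qquad \Delta_k=F_k-F_{k+1},\qquad D_k=\|x_k-x^*\|^2 .$$

The values $F_k$ are finite for $k\geqslant1$. The letter $C$ denotes positive constants that depend only on $\alpha$ and may change from line to line. We use the nonexpansivity of proximal mappings [8] and two further known facts.

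**Proposition 2.1.** [6, Theorem 2.1.5] *If $\varphi$ is convex with $\kappa$-Lipschitz gradient, then for all $x,y$:*

(i) $\varphi(y)\geqslant\varphi(x)+\nabla\varphi(x)^\top(y-x)+\frac1{2\kappa}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2$.

(ii) $(\nabla\varphi(x)-\nabla\varphi(y))^\top(x-y)\geqslant\frac1\kappa\|\nabla\varphi(x)-\nabla\varphi(y)\|^2$.

By (ii), if $f$ is convex, then $I-\lambda\nabla f$ is nonexpansive for $0\leqslant\lambda\leqslant2$.

**Proposition 2.2.** [7, Theorem 3] *For every admissible run, $z\in\mathbb R^d$ and $k\geqslant 0$:*

$$F_{k+1}\leqslant f(x_k)+g(z)+\nabla f_k^\top(z-x_k)+\frac{(\lambda_k-1)\|x_{k+1}-x_k\|^2+\|x_k-z\|^2-\|x_{k+1}-z\|^2}{2\lambda_k}.$$

The function $\varphi=\frac12\|\cdot\|^2-f$ is convex with $\kappa$-Lipschitz gradient, where $\kappa=2$ in general and $\kappa=1$ if $f$ is convex. Put

$$u_k=\nabla\varphi(x_k)-\nabla\varphi(x_{k+1}),\qquad p_{k+1}=G_k+\nabla f_{k+1}-\nabla f_k=u_k-(\lambda_k-1)G_k .$$

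The next lemma is a composite version of the estimates between consecutive iterates used in [9, 12].

**Lemma 1.** *Every admissible run satisfies $r_{k+1}\leqslant\|p_{k+1}\|^2$ and, for $k\geqslant1$,*

$$\Delta_k\geqslant\frac\alpha2(2-\lambda_k)r_k+\frac1{2\kappa}\|u_k\|^2, \tag{2.1}$$

$$r_{k+1}\leqslant(1-\delta_k)^2r_k+\frac8\alpha\Delta_k. \tag{2.2}$$

*If $f$ is convex, then $\{r_k\}$ and $\{D_k\}$ are nonincreasing and, for $k\geqslant 1$,*

$$r_{k+1}\leqslant(1-\theta)r_k+\frac{2\theta}\alpha\Delta_k\qquad\text{whenever }\ 0\leqslant\theta\leqslant\theta_k:=1-(1-\delta_k)^2. \tag{2.3}$$

*Proof.* The vector $\gamma=G_k-\nabla f_k$ belongs to $\partial g(x_{k+1})$. Hence $x_{k+1}=\operatorname{prox}_{\lambda_{k+1}g}(x_{k+1}+\lambda_{k+1}\gamma)$, and nonexpansivity gives $\|G_{k+1}\|\leqslant\|\nabla f_{k+1}+\gamma\|=\|p_{k+1}\|$.

The subgradient inequality and Proposition 2.1(i) for $\varphi$ give

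$$\begin{aligned}
g(x_{k+1})&\leqslant g(x_k)+\gamma^\top(x_{k+1}-x_k),\\
f(x_{k+1})&\leqslant f(x_k)+\nabla f_k^\top(x_{k+1}-x_k)+\tfrac12\lambda_k^2r_k-\tfrac1{2\kappa}\|u_k\|^2 .
\end{aligned}$$

Adding these and using $\lambda_k\geqslant\alpha$ proves (2.1).

If $\lambda_k\geqslant1$, we use $\lambda_kG_k^\top u_k\geqslant\|u_k\|^2/\kappa$ to obtain

$$\|p_{k+1}\|^2\leqslant(\lambda_k-1)^2r_k+\Big(1-\frac{2(\lambda_k-1)}{\kappa\lambda_k}\Big)\|u_k\|^2. \tag{2.4}$$

The right-hand side is at most $(1-\delta_k)^2r_k+4\Delta_k$. If $\lambda_k<1$, then $\|p_{k+1}\|^2\leqslant2r_k+2\|u_k\|^2\leqslant8\Delta_k/\alpha$. This proves (2.2).

Now let $f$ be convex. Each iteration map is nonexpansive and fixes $x^*$, so $D_{k+1}\leqslant D_k$. For $v=\nabla f_k-\nabla f_{k+1}$ we have $\lambda_kG_k^\top v\geqslant\|v\|^2$. Thus $r_{k+1}\leqslant\|G_k-v\|^2\leqslant r_k$, which is (2.3) for $\theta=0$.

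Since (2.3) is affine in $\theta$, it remains to verify it for one value $\theta\geqslant\theta_k$. If $\lambda_k\geqslant1$, take $\theta=\lambda_k(2-\lambda_k)$. Then (2.4) with $\kappa=1$ applies, its last coefficient is $(2-\lambda_k)/\lambda_k\leqslant\theta$, and $\|u_k\|^2\leqslant2\Delta_k$. If $\lambda_k<1$, take $\theta=1$ and use $r_{k+1}\leqslant r_k\leqslant2\Delta_k/\alpha$. □

Note that $\delta_k\leqslant\theta_k\leqslant2\delta_k$. We also record two elementary lower bounds. The Huber function and part (ii) come from [4]. Runs with a linear phase followed by a quadratic phase, as in (i), appear in [3].

**Proposition 2.3.** *Let $f(x)=x^2/2$ for $|x|\leqslant c$ and $f(x)=c|x|-c^2/2$ otherwise. Consider the extreme run with $g\equiv0$ and $x_0=1$.*

(i) *For every $n\geqslant0$ there is $c>0$ such that $2F_N=r_N\geqslant\dfrac{P_{n,N}}{4(n+1)^2}$ for all $N\geqslant n$.*

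(ii) *For every $N\geqslant1$ there is $c>0$ such that $F_N\geqslant\dfrac1{10N}$.*

*Proof.* Let $\Lambda_n=\sum_{k<n}\lambda_k\leqslant2n$. For $c=1/(1+\Lambda_n)$ we get $x_n=c$, and $x_{k+1}=-(1-\delta_k)x_k$ for $k\geqslant n$. This gives (i). For $c=1/(1+2\Lambda_N)$ we get $x_N=c(1+\Lambda_N)$ and $F_N=c/2$, which gives (ii). □

## 3. CONVERGENCE CRITERIA FOR ARBITRARY MARGINS

We begin with the two conclusions of [7] that do not require convexity.

**Theorem 1.** *Let $\{\delta_k\}\subset[0,1]$ be arbitrary.*

(i) *We have $\|x_{k+1}-x_k\|\to0$ for every admissible run on every problem satisfying Assumption 2.1 if and only if $\sum_k\delta_k=\infty$.*

(ii) *We have $\overline S<\infty$ for every admissible run on every such problem if and only if*

$$\inf_{n\geqslant0}\ \sum_{k=n}^{n+\ell-1}\delta_k>0\qquad\text{for some }\ell\geqslant1. \tag{3.1}$$

*If (3.1) fails, then $\overline S=\infty$ for an extreme run with $g\equiv0$ and a coercive $f:\mathbb R\to\mathbb R$ that has only one stationary point.*

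*Proof.* By (2.1), $\Delta_k\geqslant0$ and $\sum_{k\geqslant1}\Delta_k\leqslant F_1$. Iterating (2.2) gives

$$r_N\leqslant P_{1,N}r_1+\frac8\alpha\sum_{k=1}^{N-1}P_{k+1,N}\Delta_k. \tag{3.2}$$

If $\sum\delta_k=\infty$, then $P_{n,N}\to0$ for each $n$, and $r_N\to0$ by dominated convergence. Otherwise, choose $n$ with $\sum_{k\geqslant n}\delta_k\leqslant\frac12$. Then $P_{n,N}\geqslant\frac14$ for all $N\geqslant n$, and Proposition 2.3(i) completes the proof of (i).

If the infimum in (3.1) equals $c>0$, then $P_{n,N}\leqslant e^{-2c\lfloor(N-n)/\ell\rfloor}$. Summing (3.2) over $N$ gives $\overline S\leqslant4\sum r_N<\infty$.

Suppose now that (3.1) fails. Then for every $\ell$ there are arbitrarily large $n$ with

$$\sum_{k=n}^{n+\ell-1}\delta_k\leqslant\frac12, \tag{3.3}$$

as one sees by taking the last $\ell$ indices of a much longer window with a small sum. We construct a 1-Lipschitz function $w$ on $(0,\infty)$ with $0<w(y)\leqslant y$, and set $f(x)=\int_0^{|x|}w$. Then $f'$ is 1-Lipschitz and vanishes only at $0$. Along the extreme run, the numbers $y_k=|x_k|$ satisfy $y_{k+1}=|y_k-\lambda_kw(y_k)|$.

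The construction proceeds in stages. In each stage the run waits on a nearly flat piece until a window (3.3) begins, and then oscillates throughout that window. A stage starts from a time $t$ and numbers $a,b$ such that:

- $0<y_t\leqslant a<b$, and $y_k\geqslant b$ for all $k<t$;
- $w$ has been fixed on $[b,\infty)$, and $w(b)=b-a$.

Initially $t=0$, $y_0=a=1$, $b=2$, and $w(y)=y-1$ on $[2,\infty)$. In particular, $f$ will be coercive.

*Definition of the next piece.* Put $\sigma=y_t$ and choose an integer $\ell\geqslant\sigma^{-2}$. Choose $n>t$ satisfying (3.3) and so large that $Q=\prod_{k=t}^{n-1}(1+\lambda_k)$ satisfies $\sigma/(2Q-1)\leqslant b-a$. For a parameter $a'\in(0,\sigma/(16\ell))$ let

$$\varepsilon=\frac{\sigma-a'}{2Q-1},\qquad c=a'+Q\varepsilon=\frac{Q\sigma+(Q-1)a'}{2Q-1}\in\Big[\frac\sigma2,\sigma\Big].$$

Define, provisionally,

$$w(y)=\begin{cases}\max\{\varepsilon,\,y-a\},&\sigma\leqslant y\leqslant b,\\ \sigma+\varepsilon-y,&c\leqslant y\leqslant\sigma,\\ y-a',&a'<y\leqslant c.\end{cases}$$

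The pieces agree at $b$, $\sigma$ and $c$, where the values are $b-a$, $\varepsilon$ and $Q\varepsilon$. The extension is 1-Lipschitz and satisfies $0<w(y)\leqslant y$.

*The run during the stage.* On $[c,\sigma]$, step $k$ multiplies $\sigma+\varepsilon-y_k$ by $1+\lambda_k$. Hence $y_t,\dots,y_n\in[c,\sigma]$ and $y_n=c$. Define

$$z_n=c,\qquad z_{k+1}=(1-\delta_k)(z_k-a')-a'\quad(k\geqslant n).$$

As long as $z_k>a'$, we have $-a'\leqslant z_{k+1}\leqslant z_k-2a'$. So there is a first $t'>n$ with $z_{t'}\leqslant a'$. Moreover, $y_k=z_k$ for $n\leqslant k<t'$, and $y_{t'}=|z_{t'}|\leqslant a'$.

For $n\leqslant k<t'$ we also have $z_{k+1}\geqslant z_k-\delta_kc-2a'$. By (3.3),

$$z_k\geqslant\frac c2-2\ell a'\geqslant\frac\sigma8>a'\qquad\text{for }n\leqslant k\leqslant\min\{t',n+\ell\}.$$

Thus $t'>n+\ell$, and each of the $\ell$ steps in the window has length $\lambda_k(y_k-a')\geqslant\sigma/16$. The stage contributes at least $\ell\sigma^2/256\geqslant1/256$ to $\overline S$.

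*Passing to the next stage.* Each $z_k$ is an affine function of $a'$. Its slope is less than $1$ for $k=n$, and hence at most $-1$ for $k>n$. By avoiding countably many values of $a'$ we ensure that no $z_k$ vanishes, so $y_{t'}>0$. We keep $w$ on $[b',\infty)$, where $b'=y_{t'-1}$, and start the next stage from $(t',a',b')$.

Since $b'\leqslant a$ and $a'\leqslant a/16$, the stages define $w$ on all of $(0,\infty)$. There are infinitely many stages, so $\overline S=\infty$. □

For nonincreasing margins, (3.1) means $\inf_k\delta_k>0$. Among nondecreasing step size sequences in $[1/L,2/L]$, the hypothesis $\lambda_{\max}<2/L$ of [7, Theorem 4(i)] therefore cannot be weakened at all.

**Theorem 2.** *Let $0<\mu<L$ and let $\{\delta_k\}\subset[0,1]$ be arbitrary. The following are equivalent:*

(i) *There are $K>0$ and $\rho\in(0,1)$ such that $\|x_N-x^*\|^2\leqslant K\rho^N\|x_0-x^*\|^2$ for all $N$ and all admissible runs on problems with $\mu$-strongly convex $f$.*

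(ii) $\liminf_{N\to\infty}\frac1N\sum_{k<N}\delta_k>0$.

*Proof.* Step $k$ contracts the distance to $x^*$ by the factor $\max\{|1-\lambda_k\mu|,|1-\lambda_k|\}$, see [11]. This factor is at most $1-\alpha\mu\delta_k$, so (ii) implies (i).

Conversely, fix $0<\varepsilon\leqslant\min\{\frac18,1-\mu\}$. Consider the extreme run from $x_0=1$ with $g\equiv 0$ and $f(x)=cx^2/2$, where $c\in[1-\varepsilon,1]$. Then $\log|x_N|=\sum_{k<N}\log|\lambda_kc-1|$.

If $\delta_k\leqslant\frac14$, the $k$-th term is at least $\log(1-\delta_k-2\varepsilon)\geqslant-2\delta_k-4\varepsilon$. For every $k$ it is at least $\log|c-1/\lambda_k|$, whose mean over $c\in[1-\varepsilon,1]$ is at least $-M$, where $M=\log(2e/\varepsilon)$. So the mean of the $k$-th term is always at least $-4\varepsilon-4M\delta_k$. For each $N$, some $c$ therefore gives

$$\log|x_N|\geqslant-4\varepsilon N-4M\sum_{k<N}\delta_k .$$

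If (ii) fails, then (i) forces $\rho\geqslant e^{-8\varepsilon}$ for every small $\varepsilon$, which is impossible. □

## 4. THE CONVEX CASE WITH NONINCREASING MARGINS

In this section $f$ is convex, the run is admissible, and $\{\delta_k\}$ is nonincreasing. We first bound $r_N$ and then the objective gap.

Combining Proposition 2.2 with Proposition 2.1(i) for $f$, and using $(\lambda_k-1)\lambda_k^2\leqslant4$, we get for $z\in\operatorname{dom}g$:

$$2\lambda_k(F_{k+1}-F(z))\leqslant\|x_k-z\|^2-\|x_{k+1}-z\|^2+4r_k-\lambda_k\|\nabla f_k-\nabla f(z)\|^2. \tag{4.1}$$

Take $z=x^*$ and sum over $i\leqslant k<j$. The monotonicity of $F_k$ and $r_k$ gives

$$F_j\leqslant C\Big(\frac{D_i-D_j}{j-i}+r_i\Big),\qquad0\leqslant i<j. \tag{4.2}$$

Since $\|x_1-x_0\|\leqslant2\sqrt{D_0}$, we have $r_0\leqslant CD_0$, and then $F_1\leqslant CD_0$ by (4.2).

**Lemma 2.** *For $0\leqslant n\leqslant N$ we have $E_N\geqslant(N+1)^{-2}$ and $E_N\geqslant P_{n,N}E_n$. For $N\geqslant 1$ and integers $0\leqslant t\leqslant N/4$,*

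$$E_{N-t}\leqslant4(N+1)^{8t/N}E_N. \tag{4.3}$$

*Proof.* The first two claims follow from (1.4). Let $j=N-t$, and choose $n$ with $E_j=P_{n,j}/(n+1)^2$. If $n\geqslant N/2$, then $E_j\leqslant4(N+1)^{-2}\leqslant4E_N$.

Otherwise $j-n\geqslant N/4$. The factors $(1-\delta_k)^2$ are nondecreasing, and $P_{n,j}\geqslant E_j\geqslant(N+1)^{-2}$. Hence

$$P_{j,N}\geqslant P_{n,j}^{\,t/(j-n)}\geqslant(N+1)^{-8t/N},$$

and (4.3) follows from $E_N\geqslant P_{j,N}E_j$. □

By (2.3), $r_k$ can decay more slowly than the products $P_{n,N}$ only while the objective decreases. The next lemma limits how much this decrease can speed up late in a run. It is an approximate discrete form of the convexity of the objective along a convex gradient flow.

**Lemma 3.** *For integers $i,\tau\geqslant1$ and $m\geqslant i+2\tau$:*

$$\frac{F_{m-\tau}-F_m}{\tau}\leqslant C\Big(\frac{F_i}{m-i}+\frac{r_i}{\tau}\Big).$$

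*Proof.* For $i\leqslant j<m$ put

$$T_j=\sum_{k=j}^{m-1}\lambda_k,\qquad I_j=\sum_{k=j}^{m-1}\lambda_k(F_{k+1}-F_m)\geqslant 0,\qquad J_j=\frac{I_j}{(T_j+1)^2}.$$

Sum (4.1) over $j\leqslant k<m$, once with $z=x_m$ and once with $z=x_j$:

$$\begin{aligned}
2I_j&\leqslant\|x_j-x_m\|^2+4(m-j)r_i,\\
2I_j-2T_j(F_j-F_m)&\leqslant-\|x_j-x_m\|^2+4(m-j)r_i .
\end{aligned}$$

Adding these and using $T_j\geqslant\alpha(m-j)$ gives $F_j-F_m\geqslant2I_j/T_j-4r_i/\alpha$. Consequently, for $j>i$,

$$I_{j-1}=I_j+\lambda_{j-1}(F_j-F_m)\geqslant\Big(1+\frac{2\lambda_{j-1}}{T_j}\Big)I_j-\frac{8r_i}\alpha\geqslant\Big(\frac{T_{j-1}+1}{T_j+1}\Big)^2I_j-\frac{8r_i}\alpha .$$

The last step uses $1+2\lambda/T\geqslant(1+\lambda/(T+1))^2$ for $0\leqslant\lambda\leqslant2$.

Thus $J_j\leqslant J_{j-1}+Cr_i/(m-j)^2$. Summing over $i<j\leqslant m-2\tau$ gives $J_{m-2\tau}\leqslant J_i+Cr_i/\tau$. The claim now follows from the three bounds

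$$J_i\leqslant\frac{F_i}{\alpha(m-i)},\qquad I_{m-2\tau}\geqslant\alpha\tau(F_{m-\tau}-F_m),\qquad T_{m-2\tau}+1\leqslant5\tau.\qquad\square$$

For the rest of this section, given $N\geqslant N_0:=10^5$, we write

$$\ell=\lfloor N/100\rfloor,\qquad\tau=\lfloor\sqrt N\rfloor .$$

Then $\ell\geqslant2\tau$.

**Lemma 4.** *For $N\geqslant N_0$:*

$$r_N\leqslant P_{N-\ell,N}\,r_{N-\ell}+C\Big(\frac{D_{N-3\ell}-D_N}{N^2}+\frac{r_{N-3\ell}}{\sqrt N}\Big).$$

*Proof.* Let $n=N-\ell$, $i=N-2\ell$ and $B=F_i/N+r_i/\sqrt N$. By (4.2), applied between $N-3\ell$ and $i$, it suffices to prove $r_N\leqslant P_{n,N}r_n+CB$. Let $j$ be the first index in $[n,N)$ with $\delta_j\leqslant1/\tau$, and let $j=N$ if there is none.

*Step 1: large margins.* We claim that $r_j\leqslant P_{n,j}r_n+CB$. This is trivial if $j=n$. If $j>n$, monotonicity gives $\delta_k>1/\tau$ for all $k<j$. Then (2.3) with $\theta=1/\tau$ reads

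$$r_k\leqslant\tau(r_k-r_{k+1})+\frac2\alpha\Delta_k .$$

Summing over $i\leqslant k<j$ yields $\ell r_j\leqslant\tau r_i+2F_i/\alpha$, so $r_j\leqslant CB$.

*Step 2: small margins.* Iterating (2.3) with $\theta=\theta_k$ gives

$$r_N\leqslant P_{j,N}r_j+\frac2\alpha\sum_{k=j}^{N-1}\omega_k\Delta_k,\qquad\omega_k=\theta_kP_{k+1,N}=P_{k+1,N}-P_{k,N}.$$

The weights $\omega_k$ have sum at most $1$. Split $j,\dots,N-1$ into consecutive groups of $\tau$ indices, the last group possibly shorter. If a group ends at $m-1$, then $m-i\geqslant\ell\geqslant2\tau$. By Lemma 3, the sum of $\Delta_k$ over this group is at most $F_{m-\tau}-F_m\leqslant C\tau B$.

In the first group, $\omega_k\leqslant2/\tau$. If $k$ lies in a later group and $k'$ in the preceding one, then $\theta_k\leqslant\theta_{k'}$ and

$$P_{k'+1,N}\geqslant(1-1/\tau)^{4\tau}P_{k+1,N}\geqslant\tfrac1{256}P_{k+1,N}.$$

So $\omega_k\leqslant256\,\omega_{k'}$. Averaging over $k'$ shows that the largest weights of the groups add up to at most $258/\tau$. Therefore $\sum\omega_k\Delta_k\leqslant CB$. Together with Step 1, this proves the lemma. □

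**Theorem 3.** *Let $f$ be convex and let $\{\delta_k\}$ be nonincreasing. Then every admissible run satisfies, for all $N\geqslant0$,*

$$\|G_N\|^2\leqslant CL^2E_N\|x_0-x^*\|^2,$$

*where $C$ depends only on $\alpha$. For every $N$, the reverse inequality with $C=1/4$ holds for an extreme run with $x_0\neq x^*$ on a convex problem with $d=1$ and $g\equiv0$.*

*Proof.* The lower bound is Proposition 2.3(i). For real $t\geqslant0$ let $M(t)=\max_{k\leqslant t}r_k/E_k$ and $D(t)=D_{\lfloor t\rfloor}$. By (4.3), $E_{N-3\ell}\leqslant CN^{1/4}E_N$. Dividing the inequality of Lemma 4 by $E_N$ and using Lemma 2, we obtain

$$\frac{r_N}{E_N}\leqslant(1+CN^{-1/4})\,M(N-\ell)+C(D_{N-3\ell}-D_N),\qquad N\geqslant N_0 .$$

Let $t_s=N_0\cdot0.995^{-s}$ for integers $s$. If $s\geqslant0$ and $t_s<N\leqslant t_{s+1}$, then $N-\ell\leqslant t_s$ and $N-3\ell\geqslant0.97\,t_s\geqslant t_{s-7}$. Hence

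$$M(t_{s+1})\leqslant(1+Ct_s^{-1/4})M(t_s)+C\big(D(t_{s-7})-D(t_{s+1})\big).$$

The product $\prod_{s\geqslant0}(1+Ct_s^{-1/4})$ is finite. The differences $D(t_{s-7})-D(t_{s+1})$ are nonnegative and add up to at most $8D_0$. Finally, $M(t_0)\leqslant(N_0+1)^2r_0\leqslant CD_0$. Thus $M(t)\leqslant CD_0$ for all $t$. □

Theorem 3 and (4.2) already give $F_N\leqslant CD_0(1/N+E_{\lfloor N/2\rfloor})$. This is not sharp, since $E_{\lfloor N/2\rfloor}$ can exceed $1/N+E_N$ by a power of $N$. To remove the loss we subtract the part of the objective that is due to oscillation, and put

$$\Psi_k=F_k-\tfrac12r_k .$$

**Lemma 5.** *For $1\leqslant j<N$ and $z\in\operatorname{dom}g$:*

$$2\sum_{k=j}^{N-1}\lambda_k\big(\Psi_{k+1}-F(z)\big)\leqslant\|x_j-z\|^2+C(F_j+r_j).$$

*Proof.* Let $q_k=\nabla f_k-\nabla f(z)$. Then $q_k-q_{k+1}=G_k-p_{k+1}$. Also $G_k+p_{k+1}=u_k+(2-\lambda_k)G_k$, so $\|G_k+p_{k+1}\|^2\leqslant C\Delta_k$ by (2.1). The parallelogram identity and Lemma 1 give

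$$\|q_k\|^2+\|q_{k+1}\|^2\geqslant\tfrac12\|G_k-p_{k+1}\|^2=r_k+\|p_{k+1}\|^2-\tfrac12\|G_k+p_{k+1}\|^2\geqslant2r_{k+1}-C\Delta_k .$$

Let $\nu_k=\min\{\lambda_k,\lambda_{k+1}\}$. By (2.1) and $r_{k+1}\leqslant r_k$, we have $(2-\nu_k)r_{k+1}\leqslant C(\Delta_k+\Delta_{k+1})$. Therefore

$$\sum_{k=j}^{N-1}\lambda_k\big(\|q_k\|^2+r_{k+1}\big)\geqslant\sum_{k=j}^{N-2}\nu_k\Big(\frac{\|q_k\|^2+\|q_{k+1}\|^2}2+r_{k+1}\Big)\geqslant4\sum_{k=j+1}^{N-1}r_k-CF_j .$$

Now sum (4.1) over $j\leqslant k<N$ and subtract $\sum_{k=j}^{N-1}\lambda_kr_{k+1}$ from both sides. By the last estimate, all the terms $4r_k$ cancel except $4r_j$. □

We can now prove the main result. The comparison of successive tail averages in its proof is a device from the last-iterate analysis of subgradient methods, see [10].

**Theorem 4.** *Let $f$ be convex and let $\{\delta_k\}$ be nonincreasing. Then every admissible run satisfies, for all $N\geqslant1$,*

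$$F(x_N)-F(x^*)\leqslant CL\Big(\frac1N+E_N\Big)\|x_0-x^*\|^2, \tag{4.4}$$

*where $C$ depends only on $\alpha$. For every $N$, the reverse inequality with $C=1/18$ holds for an extreme run with $x_0\neq x^*$ on a convex problem with $d=1$ and $g\equiv0$.*

*Proof.* The lower bound follows from Proposition 2.3, since $\max\{\frac{E_N}8,\frac1{10N}\}\geqslant\frac1{18}(E_N+\frac1N)$. For $N<N_0$ the upper bound follows from $F_N\leqslant F_1\leqslant CD_0$.

Let $N\geqslant N_0$, $i=N-\ell$ and $\Theta=F_i+r_i$. By (4.2), Theorem 3 and (4.3),

$$\Theta\leqslant C\Big(\frac{D_0}N+r_{N-2\ell}\Big)\leqslant CD_0\Big(\frac1N+N^{1/4}E_N\Big). \tag{4.5}$$

For $i\leqslant j<N$ define

$$T_j=\sum_{k=j}^{N-1}\lambda_k,\qquad A_j=\frac1{T_j}\sum_{k=j}^{N-1}\lambda_k\Psi_{k+1}.$$

Lemma 5 with $z=x^*$ gives $A_i\leqslant C(D_0+\Theta)/N$.

Next take $z=\frac12(x_j+x_{j+1})$, so that $\|x_j-z\|^2\leqslant r_j$. The smoothness of $f$, the convexity of $g$ and the inclusion $G_j-\nabla f_j\in\partial g(x_{j+1})$ give

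$$F(z)\leqslant F_j-\frac{\lambda_j}2r_j+\frac{\lambda_j^2}8r_j=\Psi_j+\frac{(2-\lambda_j)^2}8r_j\leqslant\Psi_j+C\Delta_j .$$

By Lemma 5, $A_j\leqslant\Psi_j+C\Delta_j+C\Theta/(N-j)$. Hence, for $j>i$,

$$A_j-A_{j-1}=\frac{\lambda_{j-1}}{T_{j-1}}(A_j-\Psi_j)\leqslant C\Big(\frac{\Delta_j}{N-j}+\frac\Theta{(N-j)^2}\Big).$$

Summing over $i<j\leqslant N-\tau$ yields $A_{N-\tau}\leqslant A_i+C\Theta/\tau$.

For $N-\tau<k\leqslant N$ we have $\Psi_k\geqslant F_N-\frac12r_{N-\tau}$. Consequently,

$$F_N\leqslant A_{N-\tau}+\tfrac12r_{N-\tau}\leqslant C\Big(\frac{D_0}N+\frac\Theta{\sqrt N}+r_{N-\tau}\Big).$$

Since $(N+1)^{8/\sqrt N}$ is bounded, Theorem 3 and (4.3) give $r_{N-\tau}\leqslant CD_0E_N$. Together with (4.5), this proves (4.4). □

## 5. STEP SIZE SELECTION

We now read off from Theorems 3 and 4 how quickly the step sizes may approach $2/L$.

**Corollary 1.** *Consider admissible runs on problems with convex $f$.*

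(i) *Let $\{\delta_k\}$ be nonincreasing. A bound $F(x_N)-F(x^*)\leqslant KL\|x_0-x^*\|^2/N$, with $K$ independent of the problem, the run and $N$, holds if and only if $\sup_NNE_N<\infty$.*

(ii) *Let $\delta_k=\min\{1,\beta/(k+1)\}$ with $\beta>0$. Up to factors depending on $\alpha$ and $\beta$, the worst-case objective gap is $L\|x_0-x^*\|^2N^{-\min\{1,2\beta\}}$, and the worst-case value of $\|G_N\|$ is $L\|x_0-x^*\|N^{-\min\{1,\beta\}}$. Moreover, $\overline S<\infty$ for all such runs if and only if $\beta>1/2$.*

*Proof.* Part (i) is immediate from Theorem 4.

In (ii) we have $P_{n,N}\leqslant\big(\frac{n+1}{N+1}\big)^{2\beta}$, so $E_N\leqslant(N+1)^{-2\min\{1,\beta\}}$. Conversely, $E_N\geqslant(N+1)^{-2}$. For $\beta<1$ we also have $E_N\geqslant P_{0,N}\geqslant c_\beta N^{-2\beta}$ with $c_\beta>0$. This gives both rates, and the finiteness of $\overline S$ for $\beta>1/2$. For $\beta\leqslant1/2$, the extreme run on $x^2/2$ from $x_0=1$ has $r_N=P_{0,N}$, which is not summable. □

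The margins of order $1/k$ used in [12, 13] can thus be halved without losing the $\mathcal O(1/N)$ rate, even for composite problems, and no smaller multiple of $1/k$ suffices. At $\beta=1/2$ this rate holds even though the constant $\overline S$ in [7, Theorem 5] may be infinite.

For a constant margin $\delta$, the expression maximized in (1.4) is convex in $n$, so $E_N=\max\{(1-\delta)^{2N},(N+1)^{-2}\}$. For arbitrary steps in $[\lambda_{\min},\lambda_{\max}]$ with $1/L\leqslant\lambda_{\max}\leqslant2/L$, and $\alpha=\min\{1,L\lambda_{\min}\}$, we obtain

$$F(x_N)-F(x^*)\leqslant CL\Big(\frac1N+(L\lambda_{\max}-1)^{2N}\Big)\|x_0-x^*\|^2 .$$

This has the same form as the constant step size formula of [4, 5], and $C$ does not depend on $\lambda_{\max}$. By contrast, the numerator in [7, Theorem 5] grows like $1/(2-L\lambda_{\max})$ already on a quadratic.

Theorem 4 says that, for nonincreasing margins, one-dimensional Huber functions are the worst problems up to a constant. This is false in general. A long oscillation can hide a second direction, which a single short step then reveals.

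**Theorem 5.** *Let $n\geqslant648$, $\delta_n=1$, and $\delta_k=0$ for $k\neq n$, so that $E_N=(n+2)^{-2}$ for $N>n$. There is a convex problem with $d=2$ and $g\equiv0$, and a point $x_0\neq x^*$, whose extreme run satisfies*

$$F(x_N)-F(x^*)\geqslant\frac{L\|x_0-x^*\|^2}{1400\,n}\qquad\text{for all }N>n .$$

*At $N=n^2$ we have $1/N+E_N\leqslant2/n^2$. Hence (4.4) cannot hold for all margin sequences with a constant depending only on $\alpha$.*

*Proof.* Put

$$\sigma=\frac{\sqrt{n/2}}{9(n+1)},\qquad\psi(s,t)=\max\Big\{\frac n2s^2,\ \sigma|t|\Big\},\qquad f(x)=\min_{y\in\mathbb R^2}\Big\{\psi(y)+\frac12\|x-y\|^2\Big\}.$$

As a Moreau envelope, $f$ is convex with 1-Lipschitz gradient $\nabla f=I-\operatorname{prox}_\psi$, see [8]. Its minimizer is $x^*=0$, and $f(0)=0$.

If $|s|\geqslant\frac19$, the first term of $\psi$ is active at the point $(s/(n+1),\sigma)$. Therefore

$$\operatorname{prox}_\psi(s,\sigma)=\Big(\frac s{n+1},\sigma\Big),\qquad\nabla f(s,\sigma)=\Big(\frac{ns}{n+1},0\Big).$$

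Start at $x_0=(1,\sigma)$. Since $\big(\frac{n-1}{n+1}\big)^n\geqslant\frac19$, the first $n$ steps, each of size $2$, give

$$x_k=\Big(\big(-\tfrac{n-1}{n+1}\big)^k,\ \sigma\Big),\qquad0\leqslant k\leqslant n .$$

The step $\lambda_n=1$ then lands within distance $1/(n+1)$ of $(0,\sigma)$.

Since $(0,\pm\sigma)\in\partial\psi(0)$, we have $\nabla f(0,\pm\sigma)=(0,\pm\sigma)$. The nonexpansive map $I-2\nabla f$ thus exchanges these two points. Every later iterate stays within $1/(n+1)$ of one of them, so

$$\|\nabla f(x_N)\|\geqslant\sigma-\frac1{n+1}\geqslant\frac\sigma2,\qquad N>n .$$

By Proposition 2.1(i),

$$f(x_N)\geqslant\frac{\sigma^2}8=\frac n{1296(n+1)^2}\geqslant\frac{1+\sigma^2}{1400\,n}.\qquad\square$$

## 6. CONCLUSIONS

The single hypothesis $\lambda_{\max}<2/L$ of [7] supports four conclusions with different requirements. For nondecreasing step sizes in $[1/L,2/L]$ it is necessary for square summability on nonconvex problems and for a uniform linear rate on strongly convex ones. The $\mathcal O(1/N)$ rate on convex problems needs much less: a margin of $1/(2(k+1))$ is enough, and the factor $1/2$ is the smallest possible. Vanishing steps require only that the margins have infinite sum.

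We have not optimized the constants in Theorems 3 and 4, and those produced by our proofs are large. The exact constants remain open. So does the worst-case rate on convex problems for margins that are not monotone, which by Theorem 5 is not given by $1/N+E_N$.
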